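# Recall in Preisach Attention: A Sharp Threshold for the Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A few heads of the Preisach Attention Layer (PAL) can hold an entire context in their extremum stacks, but reaching an entry wipes everything above it. We determine how many heads are needed to read the context repeatedly. Suppose that $n$ tokens over an alphabet of size $V$ are followed by $q$ random position queries, with $1\ll q\ll n$. Each head has $L$ thresholds and a logarithmic-precision output, and both $V$ and $L/n$ grow as powers of $n$. Then recall has a sharp threshold at

$$H^*=\sqrt{\frac{q\log V}{\log (L/n)}}$$

heads. With $H^*$ heads, four layers reach any prescribed positive error rate. With $\theta H^*$ heads and $\theta<1$, the asymptotic error rate is at least $(1-\theta)^2/2$, for any depth, real Preisach weights, token-wise computation and coding scheme. In the optimal memory, each head records the input up to a chosen moment and then rehearses what it saw last.

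## 1 Introduction

Recall is a standard test for alternatives to attention. Its known obstructions for recurrent models count bits: a state too small to contain the context cannot answer questions about it (Arora et al., 2024; Bhattamishra et al., 2024; Jelassi et al., 2024).

The Preisach Attention Layer of Frydrych (2026a) escapes these bounds, since its state is a stack of extrema that can grow with the context. Proposition 5.5 of that paper argues that PAL nevertheless cannot retrieve the token at a given position, because a token on a monotone stretch of the input leaves no trace. That argument concerns heads driven by the raw values. The architecture also lets a position-aware MLP precede a head, and its Turing-completeness construction lets the grid grow with $n$. With these two resources, a constant number of heads answer any single query (Lemma 5.1 below). The difficulty starts with the second query, whose answer the first may have wiped.

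**This paper.** We ask how many heads are needed to answer $q$ queries. Three constraints interact. An extremum carries about $\log(L/n)$ bits. Reading consumes the stack. Finally, recent tokens can be stored only near the top of a stack, where they are wiped first. We find the optimum, including its leading constant.

**Main contributions.**

1. We prove a lower bound for every PAL network with rounded head outputs, even with a recurrent side memory of $o(n\log n)$ bits (Section 4). State-size arguments give only a constant number of heads here.
2. We attain the threshold with four layers and no feedback (Section 5). At one token per extremum it is $\sqrt q$, half of what patience sorting needs on verbatim copies of the context.
3. We show that a head is worth $\sqrt{2q\log(L/n)/\log V}$ correct answers far below the threshold. Near the threshold the error vanishes quadratically, up to a logarithm (Theorem 3.4).

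Section 2 gives background and Section 3 states the result. Sections 4 and 5 prove it. Sections 6 and 7 discuss earlier work and conclude.

## 2 Background

### 2.1 The Preisach Attention Layer

We rescale the threshold grid to $\{1,\dots,L\}$. For integers $1\le\beta\le\alpha\le L$, an input $u$ *switches on* the relay $\hat\gamma_{\alpha\beta}$ if $u\ge\alpha$. Otherwise it *switches off* the relay if $u\le\beta$, and leaves it unchanged if $u>\beta$. All relays start off. A *head* with real weights $\mu_{\alpha\beta}$ receives one scalar per step and outputs the total weight of the relays that are on.

Every real input acts like one of the $2L+1$ *levels* $\frac12,1,\frac32,\dots,L+\frac12$, and we identify it with that level. We write $\log$ for the binary logarithm.

### 2.2 The Extremum Stack

**Definition 2.1 (Extremum stack).** The stack is a list $s_1,\dots,s_k$, initially empty, with sentinels $s_{-1}=L+1$ and $s_0=0$. Let $I_i$ be the open interval with endpoints $s_{i-1}$ and $s_i$. On input $u$, find the largest $j\ge0$ with $u\in I_j$, delete $s_{j+1},\dots,s_k$, and push $u$.

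Each step pushes one entry. While an entry survives, nothing below it changes. The intervals are nested and $|I_{i-1}|-|I_i|=|s_i-s_{i-2}|$, so

$$\sum_{i=1}^k|s_i-s_{i-2}|\le L+1.\tag{1}$$

For $a<b$, the *Everett function* $E(a,b)$ is the total weight of the relays that $a$ switches off and $b$ switches on. Extend it antisymmetrically. The next lemma is classical (Mayergoyz, 1991); we verify it for our conventions.

**Lemma 2.2 (Everett representation).** The output of a head is $\sum_{i=1}^kE(s_{i-1},s_i)$. Moreover, every antisymmetric function on $\{1,\dots,L\}^2$ is the Everett function of a head with $E(0,\cdot)=E(1,\cdot)$.

*Proof.* The entries deleted by $u$ lie between $s_j$ and $u$. On a relay that $u$ does not switch, they can only repeat the action of $s_j$. By induction, the relay states are therefore those produced by the inputs $s_0,\dots,s_k$.

Consider an upward step from $s_{i-1}$ to $s_i$. A relay switched on by $s_i$ and not switched off by $s_{i-1}$ was already switched on by $s_{i-2}>s_i$. (For $i=1$ there is no such relay.) Hence the output changes by $E(s_{i-1},s_i)$. Downward steps are symmetric.

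For the second claim, set $\mu_{\alpha\alpha}=0$ and solve $E(a,b)=\sum_{a\le\beta<\alpha\le b}\mu_{\alpha\beta}$ in increasing order of $b-a$. ∎

## 3 The Recall Problem

### 3.1 Definition

**Definition 3.1 (Recall).** Steps $1,\dots,n$ present independent uniform tokens $X_1,\dots,X_n$ from an alphabet of size $V$. For $1\le j\le q$, step $n+j$ presents an independent uniform address $P_j\in\{1,\dots,n\}$, and the network must output $X_{P_j}$ at that step. The error $\mathrm{err}$ is the expected fraction of wrong answers.

Throughout, $\nu,\kappa>0$ are fixed, $n\to\infty$, and

$$\log V\sim\nu\log n,\qquad \log(L/n)\sim\kappa\log n,\qquad q\to\infty,\qquad q=o(n).$$

Put $r=\kappa/\nu$ and $H^*=\sqrt{q/r}$. Networks may depend on all these parameters.

We prove the lower bound in a permissive model and the upper bound in a restrictive one.

**Definition 3.2 (General network).** A general network has $H$ heads with arbitrary real weights and a side state of $o(n\log n)$ bits. Head $h$ *reports* $Q_h(\text{output})$, where $Q_h$ is non-decreasing and takes at most $n^C$ values, for a constant $C$.

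At step $t$ the heads are evaluated in order. The input of a head is any function of $t$, the current token, the side state, and the reports of earlier heads at this step. The answer and the next side state are any functions of $t$, the token, the side state, and all reports.

This includes PAL-Transformers of any depth with $H$ heads in total, when head outputs are rounded to $O(\log n)$ bits in fixed or floating point. For $H=O(\sqrt q)$, the side state can also carry the fed-back signals of the autoregressive regime.

**Definition 3.3 (Plain network).** A plain network is a four-layer parallel PAL-Transformer (Frydrych, 2026a, Definition 3.3) with layer normalisation omitted. Its two-layer ReLU MLPs have polynomial width and are given the position $t$. Its heads read coordinates written by MLPs and output integers of $O(\log n)$ bits.

Every plain network is a general network.

### 3.2 Main Theorem

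**Theorem 3.4 (Recall threshold).** Fix $\theta\in(0,1]$.

**(a)** Every sequence of general networks with at most $\theta H^*$ heads satisfies

$$\liminf\mathrm{err}\ \ge\ \max\Big\{1-\sqrt2\,\theta,\ \tfrac12(1-\theta)^2\Big\}.$$

**(b)** For every $\varepsilon>0$ there is a sequence of plain networks with at most $\theta H^*$ heads and

$$\limsup\mathrm{err}\ \le\ \min\Big\{\big(1-\theta/\sqrt2\big)^2,\ (1-\theta)^2\Big(1+\ln\frac1{1-\theta}\Big)\Big\}+\varepsilon .$$

The second expression is read as $0$ at $\theta=1$. The constants in the width and precision may depend on $\theta$ and $\varepsilon$.

In particular, error $\varepsilon$ requires $(1-\sqrt{2\varepsilon}-o(1))H^*$ heads, and $H^*$ heads suffice. For small $\theta$, the optimal fraction of correct answers is $\sqrt2\,\theta+O(\theta^2)$.

One pair of functions on $[0,1)$ drives both halves of the proof:

$$g(\tau)=\max\Big\{1,\frac1{2(1-\tau)}\Big\},\qquad
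\Phi_*(\tau)=\int_0^\tau2g^2=\begin{cases}2\tau,&\tau\le\frac12,\\[2pt] \dfrac1{2(1-\tau)},&\tau\ge\frac12.\end{cases}\tag{2}$$

Note that $g=\max\{1,\Phi_*\}$.

**Remark 3.5 (Scope).** Some precision limit is necessary. With exact outputs, Lemma 5.1(i) with $\varphi_i(d)=dA^i$ exposes the whole context through $O(1)$ heads. Part (a) also holds for associative recall with distinct keys independent of the values, since fixing the keys turns each key query into an address query.

## 4 Lower Bound

Fix a sequence of general networks with $H\le\theta H^*$ heads. An entry is *old* if it is in a stack after step $n$. An entry $s_i$ is *exceptional* if it is pushed after step $n$, or if it is old and

$$|s_i-s_{i-2}|>(L/n)\log n .$$

Define $\omega$ by $\omega^2n=q+2n/\log n$, so that $\omega\to0$. By (1), each head has at most $\omega^2n$ exceptional entries over the whole run.

A query is *tame* if it deletes from each head at most $\omega n/\sqrt q$ exceptional entries and at most $nq^{-1/4}$ old entries. An entry is deleted only once, so on every run the number of queries that are not tame is at most

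$$H\big(\omega\sqrt q+q^{1/4}\big)=o(q).\tag{3}$$

### 4.1 The Information Within Reach of a Query

Write $X=(X_1,\dots,X_n)$. For a given $j$, let $k_h(p)$ be the number of old entries that head $h$ would lose at query $j$ if $P_j=p$.

**Lemma 4.1 (Exposure).** Fix a constant $K$, an index $j$, the addresses $P_1,\dots,P_{j-1}$, and an integer $0\le m\le n$. Let $\mathcal H$ be a set of heads containing every head that has lost fewer than $m$ old entries before query $j$. Let $0\le D_h\le Kn/\sqrt q$ for $h\in\mathcal H$. Both $\mathcal H$ and the $D_h$ may depend on $X$.

Let $G$ be the set of addresses $p>n-m$ for which the query $P_j=p$ is tame, is answered correctly, and has $k_h(p)\le D_h$ for all $h\in\mathcal H$. Then

$$\mathbb E|G|\le r\,\mathbb E\sum_{h\in\mathcal H}D_h+o(n),$$

uniformly in all the choices other than $K$.

*Proof.* We encode the last $m$ tokens for a decoder who knows $X_1,\dots,X_{n-m}$.

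The *window* of head $h$ is the longest top segment of its stack that contains at most $\omega n/\sqrt q$ exceptional entries and, if $h\in\mathcal H$, at most $D_h$ old entries. A query in $G$ deletes nothing below any window. The message has four parts.

1. **Headers.** Send the side state, the set $\mathcal H$, the numbers of old and non-old entries in each window, and the two entries or sentinels below each window. This takes $o(n\log n)$ bits.

2. **Windows of heads in $\mathcal H$.** Send the entries from the bottom up, each with a flag saying whether it is exceptional. Send an exceptional entry in full, using $O(\log n)$ bits. Send any other entry $s_i$ as $s_i-s_{i-2}$, using $(\kappa+o(1))\log n$ bits.

3. **Other windows.** Send the non-old entries in full. If the window contains old entries, send the step $t$ at which the topmost of them was pushed. At least $m$ old entries above that one have been lost, and they were pushed at distinct steps in $(t,n]$. Thus $t\le n-m$. The decoder recovers the old entries by running the network up to step $t$.

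4. **Reports.** Let $B_h$ be the part of the Everett sum contributed by entries below the window. If the next input $u$ deletes nothing below the window, the next output is $B_h+\Delta_h(u)$, where the function $\Delta_h$ is now known to the decoder. Put $\Delta_h(u)=0$ for other $u$, and consider the table
$$\big(Q_h(B_h+\Delta_h(u))\big)_u .$$
Each of its $2L+1$ coordinates is monotone in $B_h$ and takes at most $n^C$ values. So at most $(2L+1)n^C$ tables occur as $B_h$ ranges over $\mathbb R$. Send the index of the true table, using $O(\log n)$ bits per head.

We have $H\omega n/\sqrt q=o(n)$ and $\sum_{\mathcal H}D_h=O(n)$. The message therefore has length at most

$$\kappa\log n\sum_{h\in\mathcal H}D_h+o(n\log n).$$

From the tables and the side state, the decoder can simulate step $n+j$ on any address $p$, one head at a time. For $p\in G$ the simulation is faithful and yields $X_p$. Append the $m$-bit indicator of $G$ and the remaining $m-|G|$ tokens.

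Given $X_1,\dots,X_{n-m}$, this is a prefix-free code for $m$ independent uniform tokens. Hence

$$m\log V\le\kappa\log n\;\mathbb E\sum_{h\in\mathcal H}D_h+(m-\mathbb E|G|)\log V+o(n\log n).$$

Rearrange and divide by $\log V$. ∎

### 4.2 The Cost of Wiping

We now put a price on each deleted entry. The price depends on time and depth, and is chosen so that each head has a total budget of one.

**Proposition 4.2 (Weighted recall inequality).** Let $f:[0,1]\to(0,\infty)$ be continuous and let $\Phi(\tau)=\int_0^\tau f^2$. Then

$$\int_0^1f\min\{1,1/\Phi\}\,d\tau\ \le\ \sqrt2\,\theta+(\max f)\liminf\mathrm{err}.$$

*Proof.* Fix $\delta>0$ and define

$$W(\tau,y)=\sqrt{(y+\delta)(\Phi(\tau)+\delta)}.$$

Its partial derivatives are continuous and positive on $[0,1]^2$, and

$$4W_\tau W_y=f^2.\tag{4}$$

**Active heads.** Put $\tau_j=(j-1)/q$, and let $ny_{hj}$ be the number of old entries that head $h$ has lost before query $j$. A superscript $hj$ denotes evaluation at $(\tau_j,y_{hj})$. Call $h$ *active* at query $j$ if $W^{hj}<1$, and let $\mathcal H_j$ be the set of active heads.

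Let $Y(\tau)$ be $1/(\Phi(\tau)+\delta)-\delta$, clipped to $[0,1]$, and put $m_j=\lfloor nY(\tau_j)\rfloor$. Every inactive head has lost at least $m_j$ old entries.

**One query.** Set $\lambda=\sqrt{2r/q}$ and define the cost of query $j$ by

$$\Gamma_j=\lambda q\sum_{h\in\mathcal H_j}W_y^{hj}\,\frac{k_h(P_j)}n .$$

Let $\mathcal A_j$ be the event that query $j$ is tame, is answered correctly, and has $P_j>n-m_j$.

For $0\le z\le\max f$, the inequality $\Gamma_j\le z$ implies, for every active $h$,

$$k_h(P_j)\le D_h:=\frac{zn}{\lambda qW_y^{hj}}=O(n/\sqrt q).$$

Apply Lemma 4.1 and average over the earlier addresses. Uniformly in $j$ and $z$,

$$\Pr(\mathcal A_j,\ \Gamma_j\le z)\le\frac{rz}{\lambda q}\,\mathbb E\sum_{h\in\mathcal H_j}\frac1{W_y^{hj}}+o(1).\tag{5}$$

Pointwise we have

$$f(\tau_j)\mathbf 1_{\mathcal A_j}\le\Gamma_j\mathbf 1_{\rm tame}+\int_0^{f(\tau_j)}\mathbf 1[\mathcal A_j,\ \Gamma_j\le z]\,dz .$$

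Take expectations and use (5). By (4), $rf^2/(2\lambda qW_y)=\lambda W_\tau$. Therefore

$$f(\tau_j)\Pr(\mathcal A_j)\le\lambda q\;\mathbb E\sum_{h\in\mathcal H_j}\Big[W_y^{hj}\,\frac{k_h(P_j)}n\,\mathbf 1_{\rm tame}+\frac{W_\tau^{hj}}q\Big]+o(1).\tag{6}$$

**One head.** A tame query increases $y_{hj}$ by at most $q^{-1/4}$, so each bracket in (6) is $o(1)$. Since $W$ is increasing and its partial derivatives are uniformly continuous and bounded away from zero, each bracket is also at most

$$(1+o(1))\big(W^{h,j+1}-W^{hj}\big).$$

The queries at which $h$ is active form an initial segment. Telescope over all but the last of them, and bound the last bracket by $o(1)$. The brackets of one head then sum to at most $1+o(1)$.

**Summation.** Averaging (6) over $j$ gives

$$\frac1q\sum_jf(\tau_j)\Pr(\mathcal A_j)\le\lambda H+o(1)\le\sqrt2\,\theta+o(1).$$

On the other hand,

$$\Pr(\mathcal A_j)\ge m_j/n-\Pr(\text{answer $j$ is wrong})-\Pr(\text{query $j$ is not tame}).$$

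With (3), this yields $\int_0^1fY\le\sqrt2\,\theta+(\max f)\,\mathrm{err}+o(1)$. Let $n\to\infty$ and then $\delta\to0$. ∎

### 4.3 Proof of Theorem 3.4(a)

Taking $f\equiv1$ gives $\liminf\mathrm{err}\ge1-\sqrt2\,\theta$.

For $\theta<1$, put $s=(1-\theta)/2$ and $f(\tau)=\sqrt2\,g(\min\{\tau,1-s\})$. On $[0,1-s]$ we have $\Phi=\Phi_*$, so $f\min\{1,1/\Phi\}=\sqrt2$ there. Also $\max f=1/(\sqrt2\,s)$. Proposition 4.2 gives

$$\liminf\mathrm{err}\ge2s(1-s-\theta)=\tfrac12(1-\theta)^2.\qquad∎$$

## 5 Matching Construction

### 5.1 Encoding Lists in the Extremum Stack

Let $A=\lfloor L/(4n)\rfloor$, so that $\log A\sim\kappa\log n$. A *digit* is an element of $\{0,\dots,A-1\}$. We write digits as a damped oscillation, in the spirit of Perković and Sethna (1997) and of the depth encoding of Frydrych (2026a).

**Lemma 5.1 (List operations).** For large $n$, a head can maintain a list of digits $d_1,\dots,d_k$, with $k\le n$, under the following one-step operations:

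- *append* a digit, provided there has been no cut since the start or the last reset;
- *cut* the list to length $p$, where $1\le p\le k$;
- *idle*;
- *reset* to the empty list.

The weights can be chosen to give either of two outputs:

(i) $\sum_{i\le k}\varphi_i(d_i)$ over the current list, for prescribed integer-valued functions $\varphi_i$;

(ii) the digit $d_p$, at a cut to length $p$.

*Proof.* For $1\le i\le n+1$ and $0\le d\le A$, define

$$\ell(i,d)=\lfloor L/2\rfloor+(-1)^{i+1}\big[(n+1-i)(A+1)+d+1\big].$$

These levels lie in $[2,L]$. As $i$ grows, they alternate around the centre $\lfloor L/2\rfloor$ with strictly decreasing amplitude.

Append $d$ with the input $\ell(k+1,d)$. Cut with $\ell(p+1,A)$. Idle with the centre. Reset with $0$, which restores the initial relay states.

By induction from Definition 2.1, the stack consists of $\ell(1,d_1),\dots,\ell(k,d_k)$, followed possibly by $\ell(k+1,A)$, and then possibly by the centre. Indeed, an append displaces only the centre. A cut level $\ell(p+1,A)$ lies in $I_p$ and not in $I_{p+1}$, since it has the largest amplitude among the levels of index $p+1$.

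Now apply Lemma 2.2. For (i), set $E(a,\ell(i,d))=\varphi_i(d)$ whenever $d<A$ and $a$ is farther from the centre than $\ell(i,d)$. For (ii), set $E(\ell(p,d),\ell(p+1,A))=d$ for $d<A$. In both cases, extend antisymmetrically and set all other values to zero. ∎

A *source* is a group of $O(1)$ heads of type (ii). Until a chosen step $t_0$, they append the base-$A$ digits of $X_t$, one digit per head. Afterwards the source can deliver, at any prescribed steps, the tokens at any non-increasing sequence of addresses at most $t_0$. In particular, one source answers any single query.

### 5.2 From Schedules to Networks

Give step or address $t\le n$ the *age* $(n-t)/n$, and give query $j$ the *time* $(j-1)/q$. All intervals below are half-open subintervals of $[0,1)$. Put

$$h_0=\sqrt{q/(2r)}=H^*/\sqrt2 .$$

**Definition 5.2 (Schedule).** A schedule is a finite collection of *teams*. Each team has a mass $x>0$ and a finite list of *jobs* $(T,S,J)$. A job is a triple of nonempty intervals with

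$$\sup S\le\inf J,\qquad |J|\le x\sqrt{|S|/|T|}.\tag{7}$$

Along a team's list, the intervals $T$ are disjoint and increasing, and so are the intervals $S$. The rectangles $T\times J$ of all jobs are disjoint. The *mass* of the schedule is the sum of its team masses. Its *area* is the total area of these rectangles.

A job answers queries that arrive during $T$ and ask for ages in $J$. It does so by consuming the stack entries written at ages in $S$. The first condition in (7) says that those tokens have been seen by the time they are written.

**Proposition 5.3 (Realisation).** Given a schedule of mass $x_{\rm tot}$ and $\varepsilon>0$, there is a sequence of plain networks with at most $(x_{\rm tot}+\varepsilon)h_0$ heads and $\limsup\mathrm{err}\le1-\mathrm{area}+\varepsilon$.

The idea is that a head holding many consecutive copies of a short block can serve any query to that block, at an average cost of half a copy.

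*Proof.* Fix a small $\eta>0$. Choose positive integers $a,c$ with $(1-\eta)r<a/c<r$, and put

$$R=\lceil\eta^{-3}\rceil,\qquad R'=\lfloor2R(1-\eta)\rfloor,\qquad B=\lceil2/\eta\rceil .$$

Constants in $O(\eta)$ are absolute. Constants in $O(1)$ may depend on $\eta$, $\nu$, $\kappa$ and the schedule.

A team of mass $x$ receives $\lfloor xh_0\rfloor$ *storage heads*. Within a job we may assume equality in the second condition of (7), by decreasing $x$ and leaving the spare heads unused.

**Words.** For large $n$ we have $V^a\le A^c$, so $a$ tokens fit in a *word* $w\in\{0,\dots,A^c-1\}$. Steps $(i-1)c+1,\dots,ic$ form *slot* $i$.

To store $w_i$ in slot $i$, a storage head appends the $c$ digits of $w_i-w_{i-1}\bmod A^c$, least significant first, with $w_0=0$. It uses Lemma 5.1(i) with $\varphi_t(d)=dA^{(t-1)\bmod c}$. A cut to length $ic$ then returns $w_i$ modulo $A^c$. Slots not assigned below hold the word $0$.

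**Layout of a job.** Split the heads into $N$ *crews* of $m=\lfloor xh_0/N\rfloor$ heads, with the constant $N$ chosen below. Discarding $o(n)$ addresses, divide the addresses with ages in $J$ into $Nm$ consecutive *blocks* of $D$ words each, where

$$D\sim\frac{|J|\,n}{a\,xh_0}\to\infty .$$

Each crew receives $m$ blocks, numbered $0,\dots,m-1$ in increasing order of address.

A *slab* consists of $R$ consecutive copies of one block. Within each copy, addresses increase from the top of the stack downwards. The slots with ages in $S$ have room for

$$Z\sim\frac{|S|\,n}{RDc}\sim\frac{a\,xh_0|S|}{Rc\,|J|}\tag{8}$$

slabs, numbered $0,\dots,Z-1$ from the top. Every head of a crew stores that crew's block $z\bmod m$ in slab $z$.

The ratio $Z/m$ tends to $Na|S|/(Rc|J|)$. Choose $N$ so that this limit exceeds $1/\eta$.

**Writing.** Fix a crew, a value of $\lfloor z/m\rfloor$, one of the $R$ copies, and one of the $a$ places in a word. Stacks are written from the bottom up, so the addresses required for this choice are non-increasing in time. By (7), they all precede the steps with ages in $S$. One source can therefore supply them.

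There are $O(1)$ such choices. Duplicate sources, making the same deliveries $c$ steps later, supply $w_{i-1}$. Thus $O(1)$ extra heads feed all the storage heads in real time.

**Reading.** Discarding $o(q)$ queries, divide those with times in $T$ into $Z-m$ equal *rounds*, numbered from $0$. Each round has length of order $\sqrt q$, and we ignore its first query.

In round $\rho$, head $h\in\{0,\dots,m-1\}$ of a crew uses slab $\rho+h$. Each block is then assigned to exactly one head. A query to that block is a *hit* for the head. By (7) and (8), the number of hits for one head in one round is binomial with mean at least

$$(1-o(1))\,\frac{aD}n\cdot\frac{q|T|}Z=(1-o(1))\,2R\,\frac{rc}a>2R .$$

By Chebyshev's inequality, there are at least $R'$ hits with probability $1-O(\eta)$.

Divide the $D$ words of a block into $B$ consecutive, nearly equal *cells*, numbered from the top. Let $b_1,b_2,\dots$ be the cells of successive hits. Serve the first hit from the top copy. Serve hit $i+1$ from the same copy as hit $i$ if $b_{i+1}>b_i$, and otherwise from the next copy down. Stop after $R'$ hits or when the $R$ copies run out. Whenever it is not serving a hit, the head idles.

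These cuts move downwards within a round, between rounds and between jobs. They are therefore legal and return the correct words.

The $b_i$ are independent and asymptotically uniform. The number of copies needed for $R'$ hits is

$$1+\sum_{i<R'}\mathbf 1[b_{i+1}\le b_i].$$

Each indicator has mean $\frac12+\frac1{2B}+o(1)$, so this number has mean at most $1+R(1-\eta/2)$ for large $n$. Non-adjacent indicators are independent, so its variance is at most $R'$. It exceeds $R$ with probability $O(\eta)$.

Each head thus serves at least $2R(1-O(\eta))$ queries per round in expectation. By (8), the job serves at least

$$(1-O(\eta))\,2R\cdot Nm(Z-m)\ \ge\ (1-O(\eta))\,\frac{qx^2|S|}{|J|}\ =\ (1-O(\eta))\,q\,|T||J| .\tag{9}$$

**Control without feedback.** The reading rule needs the cells of the earlier hits in the current round. Divide each team into groups of at most $\lceil1/\eta\rceil$ heads, all but one of them full. Give each group two *counters* of type (i), reset at the first step of every round. At each later step, at most one head of the group is hit.

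- The first counter appends the index $i\ge1$ of that head within the group, with weight $(q+1)^i$. Its output determines the rank of the current hit among the hits of that head.
- If this rank is at most $R'$, the second counter appends a code $e\ge1$ for the triple (head, rank, cell), with weight $2^e$. No triple occurs twice in a round, so its output determines all triples so far.

In all other cases a counter appends $0$, with weight $0$. Both alphabets have size $O(1)$, and both outputs have $O(\log n)$ bits. The counters add at most $2\eta x_{\rm tot}h_0+O(1)$ heads.

**Layers.** Layer 1 has only an MLP. Layer 2 holds the sources and first counters, layer 3 the second counters, and layer 4 the storage heads. Each quantity has its own coordinate in the residual stream.

Every head input is a function of $t$, the token, and $O(1)$ outputs from earlier layers. The answer is a sum of such functions, one for each storage head, vanishing unless that head is hit. Each function has a domain of polynomial size. A two-layer ReLU network of polynomial width computes it exactly, by projecting the domain injectively to a line and interpolating.

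Sum (9) over the disjoint rectangles and take $\eta$ small. ∎

### 5.3 Proof of Theorem 3.4(b)

Fix $0<\theta'<\theta$. We give two families of schedules of mass at most $\sqrt2\,\theta'$. Proposition 5.3 realises them with at most $\theta H^*$ heads. In both families, $[0,1)$ is divided into $M$ equal epochs $T=[\tau,\tau')$, and $K$ is a large integer.

**Record and rehearse.** Take a team of mass $\sqrt2/K$ for each integer $i$ with $(1-\theta')K\le i<K$. In each epoch except the last, give team $i$ the job

$$S=\frac{i^2}{K^2}\big[\Phi_*(\tau),\Phi_*(\tau')\big),\qquad
J=\Big[\frac{i^2g(\tau')}{K^2},\ \frac{i(i+2)g(\tau)}{K^2}\Big)\cap[0,1),$$

provided $J$ is nonempty.

Since $\Phi_*\le g$, we have $\sup S\le\inf J<1$. Since $\Phi_*'=2g^2$ and $g$ is non-decreasing,

$$|J|\le\frac{2i\,g(\tau)}{K^2}\le\frac{\sqrt2}K\sqrt{\frac{|S|}{|T|}} .$$

Thus (7) holds. The rectangles are disjoint because $i(i+2)<(i+1)^2$.

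As $M\to\infty$, the area tends to that of the set of $(\tau,y)\in[0,1)^2$ with

$$\frac y{g(\tau)}\in\bigcup_i\Big[\frac{i^2}{K^2},\frac{(i+1)^2-1}{K^2}\Big).$$

The gaps between these intervals have total length at most $1/K$. So as $K\to\infty$, with $k_0=(1-\theta')^2$, the uncovered area tends to

$$\int_0^1\min\{1,k_0g(\tau)\}\,d\tau=k_0+\frac{k_0}2\ln\frac1{k_0}=(1-\theta')^2\Big(1+\ln\frac1{1-\theta'}\Big).$$

**Parallel sweeps.** Put $x=\sqrt2\,\theta'$ and take teams $i=0,\dots,K-1$ of mass $x/K$. In epoch $T$, give team $i$ the job

$$S=T-\frac x2+\frac{ix}K,\qquad J=\Big[\sup S,\ \sup S+\frac xK\Big)\cap[0,1),$$

provided $S\subset[0,1)$ and $J$ is nonempty. Here $|S|=|T|$, so (7) holds, and the rectangles are disjoint.

As $M\to\infty$ and then $K\to\infty$, they fill the strip $|y-\tau|\le x/2$ in the unit square. The uncovered area tends to $(1-x/2)^2=(1-\theta'/\sqrt2)^2$.

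Choose the better family and take $\theta'$ close to $\theta$. ∎

**Remark 5.4 (The optimal memory).** Label a team of the first schedule by $k=i^2/K^2$. On the macroscopic scale, it records the input until step $(1-k)n$ and then rewrites the tokens of age about $k$ until the context ends. These rehearsed copies last for exactly the first half of the queries. In the second half, the team descends through its recording at increasing speed, and teams with smaller $k$ take over the ages it leaves behind.

## 6 Related Work

**Preisach attention.** Frydrych (2026a) introduced PAL, discussed single-position retrieval, and proposed multi-query recall as an empirical test. Frydrych (2026b) studies the information content of the extremum stack and the cost of updating it. To our knowledge, the number of heads needed for repeated retrieval has not been studied. Storing data in nested reversals is an older idea (Mayergoyz, 1991; Perković and Sethna, 1997), and Lemmas 2.2 and 5.1 adapt it.

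**Recall in sequence models.** Arora et al. (2023) formalised multi-query associative recall. State-size lower bounds for recall and copying appear in Arora et al. (2024), Bhattamishra et al. (2024), Jelassi et al. (2024) and Wang et al. (2026). They cannot give a growing bound on the number of heads here, because one source already contains the context.

**Monotone subsequences.** A head holding a verbatim copy of the context serves a non-increasing subsequence of the queries. Covering all queries by such subsequences is patience sorting, which uses $(2+o(1))\sqrt q$ piles (Aldous and Diaconis, 1999). Samuels and Steele (1981) showed that one monotone subsequence selected online has optimal expected length asymptotic to $\sqrt{2q}$. For $r=1$ and small $\theta$, Theorem 3.4 shows that no coding across heads improves this yield.

The pricing in Proposition 4.2 is related to the budget relaxations by which Bruss and Robertson (1991) and Gnedin (1999) bound online selection. Equation (4) is a weighted form of the hydrodynamic equation of Hammersley's process (Aldous and Diaconis, 1995). The new ingredients are arbitrary causal stack contents, the resulting extremal profile (2), and the layout that attains it.

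**Real-time computation.** Bounding the information that a machine can reach quickly is a classical method (Hennie, 1966; Paul, Seiferas and Simon, 1981). Lemma 4.1 follows that tradition. It must also handle unbounded deletions in one step, and outputs that depend on the entire stack through real weights.

## 7 Conclusion

Repeated retrieval in Preisach attention is limited by the entries that reading destroys. We have shown that:

1. near-perfect recall of $q$ random positions takes asymptotically $\sqrt{q\log V/\log(L/n)}$ heads;
2. additional depth, feedback, coding and a side memory of $o(n\log n)$ bits do not lower this threshold;
3. recording followed by rehearsal attains it.

**Open questions.**

1. *The error curve.* The bounds of Theorem 3.4 agree on the threshold and on the slope at $\theta=0$, but differ in between. What is the exact curve?
2. *Exact recall.* How many heads are needed to answer every query sequence without error?
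3. *Long query streams.* When $q$ is comparable to $n$, heads can replenish their stacks between reads. How does the threshold change?
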